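# Equalized Coverage for Adaptively Selected Groups: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Zhou and Sesia (2024), according to which Adaptively Fair Conformal Prediction has valid coverage conditional on the group it reports. The theorem is false as stated: this coverage can be zero for exchangeable data and arbitrarily small for i.i.d. data. The theorem becomes true, for the same prediction sets and under the same assumptions, if one conditions on the group selected using the true test label. We prove this by a short counting argument and bound the loss incurred by conditioning on the reported group. The same count gives the original guarantee in full for an enlarged prediction set.

## 1 Introduction

### 1.1 Fairness, Selection, and Coverage

Prediction sets that are reliable on average may be unreliable for particular groups. Separate calibration within each group solves this problem, but leaves little data per group when there are many sensitive attributes. Adaptively Fair Conformal Prediction (AFCP), due to Zhou and Sesia [1], lets the calibration data choose which attribute to protect. Since the same data then serve two purposes, validity depends on exactly which selection event one conditions on.

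### 1.2 Background on Conformal Classification

Let $N=n+1$, and let $Z=(Z_1,\dots,Z_N)$ be exchangeable, with $Z_i=(X_i,Y_i)$ and $Y_i\in[L]$. Everything is observed except the test label $Y_N$. For a placeholder label $y$, write
$$Z^y=(Z_1,\dots,Z_n,(X_N,y)),\qquad\text{so that } Z^{Y_N}=Z.$$

A pre-trained classifier supplies a fixed score $s(x,y)$, which is small when $y$ fits $x$ poorly. Any random variable used to randomize a score is included in $X_i$, and all functions are assumed measurable. For a sample $z$ and $i\in I\subseteq[N]$, the conformal p-value of $i$ within $I$ is
$$p_i(I;z)=\frac{|\{j\in I: s(z_j)\le s(z_i)\}|}{|I|}.$$

There are $K$ sensitive attributes, and $\phi(x,\{k\})\in[M_k]$ is the value of the $k$-th. As in [1], we set $\phi(x,\emptyset)=0$. For $A\in\{\emptyset,\{1\},\dots,\{K\}\}$ and $\alpha\in(0,1)$, the test point's group and the corresponding prediction set are
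$$G(A)=\{i\in[N]:\phi(X_i,A)=\phi(X_N,A)\},\qquad C(A)=\{y: p_N(G(A);Z^y)\ge\alpha\}.$$
This is Algorithm A1 of [1]. In particular, $C(\emptyset)$ is the usual marginal set.

### 1.3 Preview of Our Contributions: Reported and Oracle Groups

AFCP reports an attribute $\hat A$, possibly empty, and a prediction set $\hat C$. Theorem 1 of [1] asserts that exchangeability implies
$$\mathbb P\big[Y_N\in\hat C\mid\phi(X_N,\hat A)\big]\ge1-\alpha.\tag{1}$$

**We do not prove (1) as stated, because it is false.** We establish the following instead.

- The left side of (1) can equal zero, and it can be arbitrarily small for i.i.d. data (Propositions 1 and 2).
- Inequality (1) holds if $\hat A$ is replaced by the *oracle* attribute, which is the one selected using the true test label (Theorem 1). This is what the valid part of the argument in [1] establishes, and we give it a shorter, self-contained proof.
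- For $\hat A$ itself, (1) holds up to an explicit correction factor (Corollary 1). It holds with no correction once $\hat C$ is suitably enlarged (Theorem A1).

### 1.4 Table of Contents

Section 2 recalls AFCP and states the corrected guarantees. Section 3 presents the counterexamples, and Section 4 discusses their scope. Appendix A1 describes the enlarged prediction set. The proofs are collected in Appendix A2.

### 1.5 Related Works

Calibration within groups goes back to Mondrian conformal prediction [2] and was developed as a fairness criterion in [3]. Mondrian prediction allows the groups to depend symmetrically on the whole sample. Theorem 1 is an instance of this known principle; see also [4, Theorem 10.6]. A similar use of placeholder labels appears in conformal model selection [5]. The oracle attribute is taken from [1].

Closest to Appendix A1 is the work of Jin and Ren [6], who handle asymmetric selection by swapping the test point with each calibration point. Our enlarged set is their construction applied to AFCP, and Theorem A1 also follows from their Theorem 1.

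Our proof technique is classical too. Its deterministic step is the unweighted form of an inequality of Harrison [7]. Counting exceptional indices and then averaging by symmetry is familiar from the analysis of the jackknife+ [8]. We use this count in place of the conditional exchangeability arguments of [1, 4, 6].

Sale and Ramdas [9] found errors of a related kind in online selective conformal prediction. Xu et al. [10] adopt adaptive equalized coverage for learned groups; we do not examine their method. We know of no earlier counterexample to (1).

## 2 Method

### 2.1 Attribute Selection

The selection rule $a(z)$ of [1] acts on a fully labeled sample $z$. With the standard marginal method in its leave-one-out step, it works as follows.

1. Mark index $i$ as an *error* if $p_i([N];z)<\alpha$. Equivalently, the marginal set calibrated on the other $n$ points misses $y_i$.
2. Among all groups defined by a single attribute, find the one with the highest error rate, breaking ties by a fixed ordering of the groups.
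3. Use a one-sided t-test to decide whether this rate exceeds $\alpha$. Return the group's attribute $\{k\}$ if the test rejects, and $\emptyset$ otherwise.

Our positive results hold for every rule $a$ with values in $\{\emptyset,\{1\},\dots,\{K\}\}$ that is *symmetric*, meaning that reordering $z$ does not change $a(z)$. The rule above is symmetric, and the argument in [1] relies on the same property.

The reported attribute and the oracle attribute are
$$\hat A=\bigcap_{y\in[L]}a(Z^y),\qquad A^*=a(Z).$$
Only $A^*$ treats all observations alike. The definition of $\hat A$ varies the test label while keeping the other labels fixed. We denote the corresponding groups by
$$\hat T=(\hat A,\phi(X_N,\hat A)),\qquad T^*=(A^*,\phi(X_N,A^*)).$$
By the tower property, a coverage bound conditional on such a pair implies the same bound conditional on its second entry.

### 2.2 Coverage of the Adaptive Prediction Sets

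The AFCP prediction set is
$$\hat C=C(\emptyset)\cup\bigcup_{y\in[L]}C(a(Z^y)).$$
We need only its subset
$$C^0=\{y\in[L]: y\in C(a(Z^y))\},$$
in which each label is checked against the attribute selected with that label.

**Theorem 1.** *If $Z$ is exchangeable and $a$ is symmetric, then*
$$\mathbb P[Y_N\in\hat C\mid T^*]\ \ge\ \mathbb P[Y_N\in C^0\mid T^*]\ \ge\ 1-\alpha.$$

The proof, in Appendix A2, allows tied scores. It uses neither conditional exchangeability nor any earlier coverage theorem. For the reported group, it has the following consequence.

**Corollary 1.** *Under the same assumptions, for $t=(\{k\},m)$ and whenever the conditioning events have positive probability,*
$$\mathbb P[Y_N\notin\hat C\mid\hat T=t]\le\alpha\,\frac{\mathbb P[T^*=t]}{\mathbb P[\hat T=t]},\tag{2}$$
$$\mathbb P[Y_N\in\hat C\mid\hat A=\emptyset]\ge(1-\alpha)\,\frac{\mathbb P[A^*=\emptyset]}{\mathbb P[\hat A=\emptyset]}.\tag{3}$$
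*In particular, (1) holds if the selection $a(Z^y)$ is almost surely the same for all $y$.*

## 3 Numerical Counterexamples

### 3.1 Setup

Both examples use $\alpha=0.1$ and a t-test at level 5%, the values suggested in [1]. We implement the test as the usual one-sample t-test on the error indicators of the worst group. For a group of size $g$ with error rate $q\in(0,1)$, the statistic is
$$(q-\alpha)\sqrt{\frac{g-1}{q(1-q)}}.$$
The critical values we need are approximately $2.353$ for $g=4$ and $2.015$ for $g=6$. The convention for $q=1$ plays no role. Reference [1] leaves the details of the test open and claims (1) regardless of them.

In both examples $K=1$, the scores have no ties, and coverage fails on the event
$$F=\{\phi(X_N,\hat A)=1\}=\{\hat A=\{1\},\ \phi(X_N,\{1\})=1\}.$$
Thus it does not matter how (1) is interpreted when $\hat A=\emptyset$, or whether the conditioning includes the identity of the attribute.

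### 3.2 Exchangeable Data

Let $N=50$ and $L=2$. Let $(X_1,\dots,X_{50})$ be a uniformly random ordering of $1,\dots,50$, and let every true label be $1$. Define
$$s(x,1)=x,\qquad s(x,2)=40.5-x.$$
The increasing map $u\mapsto(u+10)/60.5$ turns these scores into class probabilities without changing any p-value. The attribute takes the values $1,2,3$ on the respective groups
$$\{1,41,42,\dots,50\},\qquad\{2,3,4,40\},\qquad\{5,6,\dots,39\}.$$

**Proposition 1.** *In this example, $\mathbb P[F]=1/50$ and $\mathbb P[Y_N\in\hat C\mid F]=0$.*

The oracle always selects the attribute here, and $\hat C$ covers ten of the eleven members of group 1. For each of those ten, the false placeholder label cancels the selection. Within group 1, the attribute is therefore reported only for the member who is missed.

This locates the gap in [1]. The first inequality of that proof bounds coverage given the reported group from below by the minimum of marginal coverage and coverage given the oracle group. On $F$, it would read
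$$0\ge\min\{49/50,\ 10/11\}.$$
Although $\hat A$ always equals $\emptyset$ or $A^*$, knowing which case occurred carries information about coverage.

The calculation applies to every $\alpha\in(1/11,1/10]$. The two sides of (2) are then $1$ and $11\alpha$. Hence (2) would be false if its right side were multiplied by any constant smaller than one.

### 3.3 Independent Data

Let $L=3$ and $X=(W,U)$, where $W\in\{1,2\}$ is the attribute and $U$ is uniform on $(0,1)$, independent of $(W,Y)$. For $\varepsilon,\eta\in(0,1)$, let
$$(W,Y)=\begin{cases}(1,1)&\text{with probability }(1-\varepsilon)\eta,\\ (1,3)&\text{with probability }(1-\varepsilon)(1-\eta),\\ (2,2)&\text{with probability }\varepsilon.\end{cases}$$
The classifier always predicts the probabilities $(1/2,1/3,1/6)$. We use the randomized adaptive scores of [11], as suggested in [1]. Oriented so that small values indicate poor fit, they are
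$$s(X,3)=\frac U6,\qquad s(X,2)=\frac16+\frac U3,\qquad s(X,1)=\frac12+\frac U2.$$

**Proposition 2.** *Let $N\ge60$ be a multiple of $10$, and fix $\eta\in(0,1)$. For all sufficiently small $\varepsilon>0$, i.i.d. data from this distribution satisfy $\mathbb P[F]>0$ and $\mathbb P[Y_N\in\hat C\mid F]\le2\eta$.*

## 4 Discussion

AFCP has valid coverage given the oracle group, but the user cannot always observe that group. Intersecting over placeholder labels produces an observable attribute and loses the symmetry on which validity depends.

Our counterexamples are worst-case constructions, and the event in Proposition 2 is very rare. They do not contradict the experiments in [1]. Indeed, Corollary 1 shows that little is lost when disagreement among placeholder labels is much less likely than the reported group. A guarantee for the reported group under exchangeability alone requires a change to the method, such as the one in Appendix A1.

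The proofs of the multiple-attribute and label-conditional classification extensions in [1] use the same kind of inequality and need to be revisited. The outlier detection results involve no placeholder label and are unaffected by this issue.

## A1 Methodology Extension: Coverage Given the Reported Group

This appendix keeps the reported attribute $\hat A$ and enlarges $\hat C$, following [6].

Let $\tau(z)$ be the value of $\hat T$ computed from calibration data $z_1,\dots,z_n$ and test features $x_N$. Let $z^{(i)}$ be $z$ with entries $i$ and $N$ swapped. The points that would receive the same report as the test point, if they took its place, form the set
$$R(z)=\{i\in[N]:\tau(z^{(i)})=\tau(z)\}.$$
Define
$$C^+=\hat C\cup\{y: p_N(R(Z^y);Z^y)\ge\alpha\}.$$
This set can be computed from the observed data with at most $NL^2$ evaluations of $a$.

**Theorem A1.** *If $Z$ is exchangeable and $a$ is symmetric, then $\mathbb P[Y_N\in C^+\mid\hat T]\ge1-\alpha$. In particular, $C^+$ and $\hat A$ satisfy (1).*

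No label is added when the selection is stable. Suppose $a$ returns the same $A$ on every sample obtained from any $Z^y$ by changing at most one calibration label. Then $R(Z^y)=G(A)$ for all $y$, so $C^+=\hat C\cup C(A)=\hat C$.

## A2 Mathematical Proofs

Call a set $I(z)\subseteq[N]$ *equivariant* if, for every permutation $\sigma$,
$$i\in I(z_{\sigma(1)},\dots,z_{\sigma(N)})\iff\sigma(i)\in I(z).$$
When $Z$ is exchangeable, all indices are then equally likely to belong to $I(Z)$.

**Lemma A1.** *If $Z$ is exchangeable and $I=I(Z)$ is equivariant, then*
$$\mathbb P[N\in I,\ p_N(I;Z)<\alpha]\le\alpha\,\mathbb P[N\in I].$$

*Proof.* Let $B=\{i\in I:p_i(I;Z)<\alpha\}$, which is also equivariant. If $B$ is nonempty and $i\in B$ has the largest score in $B$, then $|B|\le|I|\,p_i(I;Z)<\alpha|I|$. Thus $|B|\le\alpha|I|$ always, and
$$N\,\mathbb P[N\in B]=\mathbb E|B|\le\alpha\,\mathbb E|I|=\alpha N\,\mathbb P[N\in I].\qquad\square$$

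*Proof of Theorem 1.* Fix a value $(A,m)$ of $T^*$. Since $a$ is symmetric, the set
$$I=\{i\in[N]: a(Z)=A,\ \phi(X_i,A)=m\}$$
is equivariant. The event $N\in I$ is exactly $T^*=(A,m)$. On this event $I=G(A)$, so $Y_N\notin C^0$ if and only if $p_N(I;Z)<\alpha$. Lemma A1 now gives
$$\mathbb P[Y_N\notin C^0,\ T^*=(A,m)]\le\alpha\,\mathbb P[T^*=(A,m)].$$
Finally, $C^0\subseteq\hat C$. $\square$

*Proof of Corollary 1.* We have $\hat A\subseteq A^*$ and $|A^*|\le1$. Hence $\hat T=t=(\{k\},m)$ implies $T^*=t$, and $A^*=\emptyset$ implies $\hat A=\emptyset$. By Theorem 1,
$$\mathbb P[Y_N\notin\hat C,\ \hat T=t]\le\mathbb P[Y_N\notin\hat C,\ T^*=t]\le\alpha\,\mathbb P[T^*=t],$$
$$\mathbb P[Y_N\in\hat C,\ \hat A=\emptyset]\ge\mathbb P[Y_N\in\hat C,\ A^*=\emptyset]\ge(1-\alpha)\,\mathbb P[A^*=\emptyset].$$
Dividing gives (2) and (3). If all placeholder labels give the same selection almost surely, then $\hat T=T^*$ almost surely, and (1) follows. $\square$

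*Proof of Theorem A1.* Fix a value $t$ of $\hat T$, and let $I=\{i:\tau(Z^{(i)})=t\}$. Since $a$ is symmetric, $\tau(Z^{(i)})$ is a fixed function of $Z_i$ and the multiset of the other observations. Hence $I$ is equivariant. The event $N\in I$ is exactly $\hat T=t$. On this event $I=R(Z)$, so $Y_N\notin C^+$ implies $p_N(I;Z)<\alpha$. Apply Lemma A1. $\square$

*Proof of Proposition 1.* In each $Z^y$ the scores are distinct, so the errors are the four points with the lowest scores. The table lists every case with the test point in group 1, identifying points by their features.

| $X_N$ | $y$ | Errors | Group error rates | t-statistic | $a(Z^y)$ |
|---|---|---|---|---|---|
| any | $1$ | $1,2,3,4$ | $1/11,\ 3/4,\ 0$ | $2.6$ | $\{1\}$ |
| $1$ | $2$ | $2,3,4,5$ | $0,\ 3/4,\ 1/35$ | $2.6$ | $\{1\}$ |
| $41,\dots,50$ | $2$ | $X_N,1,2,3$ | $2/11,\ 2/4,\ 0$ | $\approx1.39$ | $\emptyset$ |

Thus $F=\{X_N=1\}$, which has probability $1/50$. By the first row, $\hat C=C(\emptyset)\cup C(\{1\})$ always. On $F$, the true label has p-value $1/50$ in the whole sample and $1/11$ in its group. Both are below $0.1$, so $Y_N\notin\hat C$.

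Every other test point is covered. The points $2,3,4$ have group p-value at least $1/4$, and the points $5,\dots,50$ have marginal p-value at least $0.1$. This gives the coverages $49/50$ and $10/11$ quoted in Section 3.2. $\square$

*Proof of Proposition 2.* Write $N=10(r+1)$, with $r\ge5$. Almost surely the scores in each $Z^y$ are distinct, so the errors are the $r$ points with the lowest scores. Every score of label 3 lies below every score of label 2, and every score of label 2 lies below every score of label 1. Let $H$ be the number of calibration points in group 2.

First, we show that $3\notin\hat C$ on $F\cap\{H\le10\}$. In the sample $Z^3$, group 1 has at least $10r$ members, so its error rate is at most $0.1$ and cannot cause a rejection. Since $a(Z^3)=\{1\}$, group 2 must contain an error. That point has label 2, so its score exceeds $s(X_N,3)$. The test point therefore has rank at most $r-1$, both in the whole sample and in group 1. Both of its p-values are at most $(r-1)/(10r)<0.1$, and so $3\notin\hat C$.

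Next, we bound $\mathbb P[F]$ from below. Suppose that $W_N=1$ and that the calibration data contain exactly six points with label 2 and exactly $r-5$ with label 3. For every placeholder label, four or five of the six members of group 2 are then errors. Group 1 has error rate at most $(r-4)/(N-6)<0.1$, so group 2 is the worst group. Its t-statistic is approximately $2.69$ with four errors and equals $4.4$ with five. The test rejects in both cases, so $F$ occurs. Consequently
$$\mathbb P[F]\ge c\,\varepsilon^6\qquad\text{for all }\varepsilon\le1/2,$$
where $c>0$ depends only on $N$ and $\eta$.

Finally, $F$ is determined by $(Z_1,\dots,Z_n,X_N)$ and implies $W_N=1$. Given $F$, the label $Y_N$ therefore equals $1$ with probability $\eta$ and equals $3$ otherwise. By the first step and a union bound,
$$\mathbb P[Y_N\in\hat C\mid F]\le\eta+\frac{\mathbb P[H\ge11]}{\mathbb P[F]}\le\eta+\frac1c\binom n{11}\varepsilon^5.$$
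This is at most $2\eta$ for all sufficiently small $\varepsilon$. $\square$
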